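\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\sX}{\mathcal{X}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sQ}{\mathcal{Q}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Vd}{V^{\mathrm{det}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Second-Order Asymptotics of Sequential Adversarial Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider sequential testing between two convex sets of distributions when an adversary who sees the past picks the distribution of each observation. Modak, Bakshi, Dey and Prabhakaran found the error exponents for finite alphabets with a common support and left the second-order asymptotics open. We determine them on any alphabet, for dominated sets that need not be closed or share a support. Let $d(s)$ be the least divergence between the sets when the log likelihood ratio is capped at $s$, and suppose that $D=d(\infty)$ is finite. The optimal worst-case expected sample size at error $e^{-L}$ is $L/D+D^{-2}\int_0^L(D-d(s))\,ds$, with remainder $O(1+\int_0^L(D-d(s))^2ds)$. When the last integral is bounded and a non-lattice condition holds, the remainder converges to a constant. On three letters the second-order term can be bounded, of order $\log L$, or of order $L^c$ for any $c\in(0,1)$, and an adaptive adversary can force unboundedly more samples than an i.i.d.\ one.
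\end{abstract}

\section{Introduction}
A test between two known distributions $p$ and $q$ with a fixed number of samples must trade one error exponent against the other. The sequential probability ratio test removes this tradeoff: it minimizes both expected sample sizes \cite{WW} and attains the exponents $D(q\|p)$ and $D(p\|q)$ together. Much finer results are known for simple hypotheses. Lorden \cite{Lorden77} determined the optimal expected sample size up to $o(1)$, and Li and Tan \cite{LiTan} found the constant-order correction to the exponents. Both apply renewal theory to the log likelihood ratio, which is a random walk.

When each hypothesis is a set of distributions, a least favorable pair in the sense of Huber \cite{Huber} may reduce the problem to a simple one, but only special sets have such a pair. Brand\~ao, Harrow, Lee and Peres \cite{BHLP} treat closed convex sets $\sP,\sQ$ and an adversary who chooses each distribution after seeing the earlier samples. They show that the Stein exponent is the least divergence between the sets. Modak, Bakshi, Dey and Prabhakaran \cite{MBDP} study the sequential version on a finite alphabet, with all distributions having the same support. Their main theorem gives the region of exponents
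\begin{equation}\label{eq:source}
E_0E_1\le \min_{p\in\sP,\,q\in\sQ}D(p\|q)\ \min_{p\in\sP,\,q\in\sQ}D(q\|p).
\end{equation}
Their estimates locate the optimal sample size up to a bounded term, and they pose the second-order asymptotics as a question for future work.

Fau\ss, Zoubir and Poor \cite{FZP} give sufficient conditions for exact minimax optimality of sequential tests, through a Bellman equation with state-dependent least favorable distributions. The time a betting strategy needs to reach a target was studied by Breiman \cite{Breiman}, and Clerico et al.\ \cite{Clerico} treat it as a control problem. For arbitrary sets of distributions, Ram et al.\ \cite{RLRR} identify the best worst-case growth rate of bounded bets, and Degenne and Serr\'e \cite{DS} find the first-order sample size against an i.i.d.\ null. To our knowledge, the second-order term against an adaptive adversary has not been determined.

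\subsection{Our work}
Theorem~\ref{thm:main} gives the second-order term for dominated convex sets on any measurable space, with no moment assumption beyond a finite first-order rate. It shows that the correction is bounded if and only if one explicit integral converges. In the setting of \cite{MBDP} it gives both optimal sample sizes up to $o(1)$, attained by a single randomized test. Theorem~\ref{thm:det} obtains the same precision for deterministic tests in the non-lattice case. The region \eqref{eq:source} follows on general alphabets as a corollary. Theorem~\ref{thm:ex} shows that the closest pair, which determines the first order, does not determine the second.

Three ingredients come from earlier work. Our recursion \eqref{eq:bellman} is a one-sided form of the Bellman equation in \cite{FZP}; Lemma~\ref{lem:dual} proves the version we need. For a single renewal process, an integrated tail appears as the second term in Sgibnev's theorem \cite{Sgibnev}; see \cite{Doney} for refinements. Bounding a hitting time by the integral of a reciprocal drift is a device of Karp, Upfal and Wigderson \cite{KUW}. The new steps are a matching lower bound, and the convergence of the remainder, when an adversary chooses the law of each step.

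\subsection{Notation}
Logarithms are natural. We write $X^t=(X_1,\dots,X_t)$, $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$ and $a^+=a\vee0$. The letter $C$ denotes finite constants that depend only on $\sP$ and $\sQ$. A real random variable is \emph{arithmetic with span $h$} if its support generates the group $h\mathbb Z$, and \emph{non-arithmetic} if that group is dense in $\mathbb R$.

\section{Problem Setup}
Let $\sP,\sQ$ be nonempty sets of probability measures on a measurable space $\sX$ with the following properties.

\noindent(B1) Both sets are convex, and their members have densities with respect to one probability measure $\nu$. We identify measures with densities.

\noindent(B2) $\theta:=\sup_{p\in\sP,q\in\sQ}\int\sqrt{pq}\,d\nu<1$. Equivalently, the sets are at positive total variation distance.

In the \emph{setting of \cite{MBDP}}, $\sX$ is finite, the sets are closed, convex and disjoint, and all their members have the same support. This is a special case of B1 and B2.

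Under $H_0$ the adversary chooses probability kernels $\hat p_t(\cdot\mid x^{t-1})\in\sP$, which define a law $\PP$ of $X_1,X_2,\dots$. Under $H_1$ it chooses kernels with values in $\sQ$, which define a law $\QQ$. Suprema over $\PP$ or $\QQ$ range over all such strategies. A test $\phi=(\tau,Z)$ consists of a stopping time $\tau\ge0$ and a decision $Z\in\{0,1\}$ made when $\tau<\infty$. It may use private randomness independent of the observations. If it does not, it is \emph{deterministic}. We call $\phi$ an \emph{$(\alpha,\beta)$-test} if
\[
\sup_\PP\PP(Z=1)\le\alpha,\qquad \sup_\QQ\QQ(Z=0)\le\beta .
\]
Put $N_0(\phi)=\sup_\PP\E_\PP\tau$ and $N_1(\phi)=\sup_\QQ\E_\QQ\tau$. Let $N_i^*(\alpha,\beta)$ be the infimum of $N_i(\phi)$ over all $(\alpha,\beta)$-tests.

A pair $(E_0,E_1)\in[0,\infty)^2$ is \emph{achievable} if there are tests $\phi_n$, with worst-case errors $\alpha_n,\beta_n$ and with $N_0(\phi_n),N_1(\phi_n)$ finite and tending to infinity, such that
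\[
E_0\le\liminf_n\frac{\log(1/\alpha_n)}{N_0(\phi_n)},\qquad E_1\le\liminf_n\frac{\log(1/\beta_n)}{N_1(\phi_n)} .
\]

\section{Results}
For $s\ge0$ define the capped divergence, its limit and, when the limit is finite, its deficit:
\[
d_0(s)=\inf_{p\in\sP,\,q\in\sQ}\E_p\Big[\log\frac{p(X)}{q(X)}\wedge s\Big],\qquad D_0=\lim_{s\to\infty}d_0(s),\qquad \delta_0(s)=D_0-d_0(s).
\]
Define $d_1,D_1,\delta_1$ by exchanging $\sP$ and $\sQ$.

Let $\sM$ be the weak closure of the set of laws on $[0,\infty)$ of $r=q(X)/p(X)$, where $X\sim p$, $p\in\sP$ and $q\in\sQ$. Write $\ell=-\log r$. By Lemma~\ref{lem:M}, some $\mu^*\in\sM$ satisfies $\E_{\mu^*}\ell=D_0>0$; fix one. For closed sets on a finite alphabet, $D_0=\min D(p\|q)$ and $\mu^*$ comes from a closest pair $(p_0^*,q_0^*)$.

The constant term involves a one-dimensional recursion. For $\lambda\ge0$ let
\begin{equation}\label{eq:bellman}
TF(\lambda)=1+\sup_{p\in\sP,\,q\in\sQ}\E_p\Big[F\Big(\lambda\frac{q(X)}{p(X)}\Big)\Big],\qquad R_0=0,\quad R_{n+1}(\lambda)=\lambda\wedge TR_n(\lambda),\quad R=\lim_nR_n .
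\end{equation}

\begin{theorem}\label{thm:main}
Suppose that B1 and B2 hold and $D_0<\infty$. Let $\alpha,\beta\to0$ with $\alpha\log(1/\beta)\to0$, put $L=\log(1/\beta)$, and write
\begin{equation}\label{eq:main}
N_0^*(\alpha,\beta)=\frac{L}{D_0}+\frac1{D_0^2}\int_0^L\delta_0(s)\,ds+\mathrm{Rem}.
\end{equation}
\begin{enumerate}
\item[(a)] $\mathrm{Rem}=O\big(1+\int_0^L\delta_0(s)^2ds\big)$. This also holds if only deterministic tests are allowed.
\item[(b)] If $\int_0^\infty\delta_0^2<\infty$ and $\ell$ is non-arithmetic under $\mu^*$, then $\mathrm{Rem}$ converges to the finite constant
\begin{equation}\label{eq:gamma}
\gamma_0=\lim_{s\to\infty}\Big[R(e^s)-\frac s{D_0}-\frac1{D_0^2}\int_0^s\delta_0\Big]-\frac{1+\log D_0}{D_0}.
\end{equation}
\item[(c)] If $\int_0^\infty\delta_0<\infty$ and $\ell$ is arithmetic with span $h$ under $\mu^*$, then $\mathrm{Rem}=\gamma_0(L)+o(1)$ for a continuous $h$-periodic function $\gamma_0$.
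\end{enumerate}
The symmetric statements hold for $N_1^*$. If also $\beta\log(1/\alpha)\to0$, a single family of $(\alpha,\beta)$-tests satisfies $N_i(\phi)\le N_i^*(\alpha,\beta)+o(1)$ for both $i=0,1$.
\end{theorem}

Since $\delta_0(s)\to0$, part (a) shows that $N_0^*-L/D_0$ is bounded if and only if $\int_0^\infty\delta_0<\infty$. Otherwise it is asymptotic to $D_0^{-2}\int_0^L\delta_0$.

In the setting of \cite{MBDP} the log likelihood ratios are uniformly bounded. Then $\delta_0$ and $\delta_1$ vanish eventually, and (b) or (c) always applies. Suppose both directions are non-arithmetic, put $\Gamma_i=\gamma_i+D_i^{-2}\int_0^\infty\delta_i$, and let $\log\alpha$ and $\log\beta$ be of the same order. Then the optimal tests approach the boundary of \eqref{eq:source} as follows:
\[
\frac{\log(1/\alpha)}{N_0}\cdot\frac{\log(1/\beta)}{N_1}=D_0D_1\Big(1-\frac{\Gamma_0}{N_0}-\frac{\Gamma_1}{N_1}+o\Big(\frac1{N_0}\Big)\Big).
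\]

\begin{corollary}\label{cor:first}
Under B1 and B2, with $D_0,D_1\in(0,\infty]$, the set of achievable pairs is $\{(E_0,E_1):E_0E_1\le D_0D_1\}$. Deterministic tests achieve all of it.
\end{corollary}

Section~\ref{sec:det} treats the constant term for deterministic tests. Section~\ref{sec:ex} evaluates the expansion on three letters.

\section{Key Lemmas}
From now on we drop the subscript from $d_0,D_0,\delta_0$. We allow $D=\infty$ unless stated otherwise.

\begin{lemma}\label{lem:M}
The set $\sM$ is weakly compact, and every $\mu\in\sM$ has $\E_\mu r\le1$ and $\E_\mu\sqrt r\le\theta$. If $F$ is continuous on $[0,\infty)$ and $F(r)=o(r)$ at infinity, then $\mu\mapsto\E_\mu F(r)$ is continuous on $\sM$. Moreover,
\[
d(s)=\min_{\mu\in\sM}\E_\mu[\ell\wedge s],\qquad D=\min_{\mu\in\sM}\E_\mu\ell>0,
\]
and $d$ is finite, concave, nondecreasing and $1$-Lipschitz. For closed sets on a finite alphabet, every $\mu\in\sM$ comes from a pair $(p,q)$.
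\end{lemma}
\begin{proof}
The bound $\E_p[q/p]\le1$ gives tightness and passes to weak limits. It also makes $F(r)$ uniformly integrable, which gives continuity. Apply this to $\sqrt r$ and to $(-\log r)\wedge s$. Each function $s\mapsto\E_\mu[\ell\wedge s]$ is concave, nondecreasing, $1$-Lipschitz and at least $-1$, so the same is true of $d$.

Every $\mu$ has $\E_\mu\ell\ge D$. The sets $\{\mu:\E_\mu[\ell\wedge s]\le D\}$ are nonempty, compact and decreasing in $s$. A common point $\mu^*$ has $\E_{\mu^*}\ell=D$ by monotone convergence, and Jensen's inequality gives $D\ge-2\log\theta>0$. On a finite alphabet the law of $r$ depends continuously on $(p,q)$, which proves the last claim.
\end{proof}

\begin{lemma}\label{lem:R}
The functions $R_n$, $R$ and $TR$ are concave and nondecreasing, and $R(\lambda)\le\sqrt{\lambda/(1-\theta)}$. There is $\lambda_c\in[1,1/(1-\theta)]$ such that
\[
R(\lambda)=\lambda\ \text{ for }\lambda\le\lambda_c,\qquad R(\lambda)=TR(\lambda)\ \text{ for }\lambda\ge\lambda_c .
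\]
The right derivative $w_c$ of $TR$ at $\lambda_c$ lies in $[0,1)$. With $K=4/(1-\theta)$ we have $\lambda R'(\lambda-)\le K$ for all $\lambda>0$.
\end{lemma}
\begin{proof}
Let $F$ be concave and nondecreasing with $0\le F(\lambda)\le\lambda$. The map $(x,y)\mapsto xF(y/x)$, set to $0$ at $x=0$, is concave on $[0,\infty)^2$. By B1 the triples $(\lambda,p,\lambda q)$ form a convex set. Hence $TF$ is concave. It is also nondecreasing and $1$-Lipschitz. By induction the $R_n$ have the stated properties and increase with $n$. Monotone convergence gives $R=\lambda\wedge TR$.

Put $b=1/(1-\theta)$. We show $R_n(\lambda)\le\sqrt{b\lambda}$ by induction. For $\lambda\le b$ use $R_{n+1}(\lambda)\le\lambda$. For $\lambda\ge b$ use $TR_n(\lambda)\le1+\theta\sqrt{b\lambda}\le\sqrt{b\lambda}$. Thus the concave function $TR(\lambda)-\lambda$ starts at $1$ and tends to $-\infty$. It has a unique zero $\lambda_c$, where its slope is negative. Also $1\le\lambda_c=R(\lambda_c)\le\sqrt{b\lambda_c}$.

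Next, $R_n(2\lambda)\le R(\lambda)+R(2\lambda_c)$ for all $\lambda$. This is clear for $\lambda\le\lambda_c$. For $\lambda>\lambda_c$, induction gives
\[
R_{n+1}(2\lambda)\le TR_n(2\lambda)\le TR(\lambda)+R(2\lambda_c)=R(\lambda)+R(2\lambda_c).
\]
By concavity, $\lambda R'(\lambda-)\le2[R(\lambda)-R(\lambda/2)]\le2R(2\lambda_c)\le K$.
\end{proof}

Put $u(s)=R(e^s)$ and $u(-\infty)=0$. By Lemmas~\ref{lem:M} and~\ref{lem:R}, $u$ is nonnegative, nondecreasing and $K$-Lipschitz, and
\begin{equation}\label{eq:super}
u(s)\ge1+\E_\mu u(s-\ell)\qquad(s\ge\log\lambda_c,\ \mu\in\sM).
\end{equation}

A \emph{rule of level $w$} is a possibly randomized stopping time $\sigma$ with $\sup_\QQ\QQ(\sigma<\infty)\le w$. Let $V(w)$ be the infimum of $\sup_\PP\E_\PP\sigma$ over such rules. Let $\Vd(w)$ be the infimum over deterministic ones.

\begin{lemma}\label{lem:dual}
For $0<w\le w'\le1$ and $L\ge0$,
\begin{gather}
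V(w)=\sup_{\lambda\ge0}[R(\lambda)-\lambda w],\qquad V(w)\le\Vd(w)\le V(w)+C,\label{eq:dual}\\
V(w)-V(w')\le K\log(w'/w),\qquad u(L)-1\le V(e^{-L})\le u(L)+C.\label{eq:lip}
\end{gather}
\end{lemma}
\begin{proof}
For $w\in[0,1]$ let $W(w)$ be the supremum in \eqref{eq:dual}, and define $W_n$ in the same way from $R_n$. The $W_n$ increase to $W$. Each is convex, lower semicontinuous and bounded by $n$, hence continuous on $[0,1]$. Lemma~\ref{lem:R} gives
\begin{equation}\label{eq:W}
W(w)=\lambda_c(1-w)\quad(w\ge w_c),\qquad W(w)=\sup_{\lambda\ge0}[TR(\lambda)-\lambda w]\quad(w\le w_c).
\end{equation}
For the second identity, note that $R(\lambda)-\lambda w$ and $TR(\lambda)-\lambda w$ are both nondecreasing on $[0,\lambda_c]$ and agree afterwards.

For $w>0$ the supremum defining $W(w)$ is attained, and a maximizer satisfies $\lambda w\le K$ by Lemma~\ref{lem:R}. Hence $W(w)-W(w')\le K(w'/w-1)$. Subdividing $[w,w']$ gives the first bound in \eqref{eq:lip} for $W$. The second follows from $W(e^{-L})=\sup_x[u(L+x)-e^x]$ and the Lipschitz property of $u$. It remains to prove \eqref{eq:dual}.

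\emph{Step 1: $V\ge W$.} Fix $\lambda,n$ and $\eta>0$, and put $\Lambda_0=\lambda$. At time $t<n$ choose a pair $(p_t,q_t)$ that attains $TR_{n-t-1}(\Lambda_t)$ to within $\eta$. The functions involved are $1$-Lipschitz, so the choice can be piecewise constant in $\Lambda_t$, hence measurable. Put $\Lambda_{t+1}=\Lambda_tq_t(X_{t+1})/p_t(X_{t+1})$, or $0$ if the denominator vanishes. Continued arbitrarily after time $n$, these choices define strategies $\PP$ and $\QQ$.

Under $\PP$, the process $(1+\eta)t+R_{n-t}(\Lambda_t)$, $t\le n$, is a submartingale. For a rule $\sigma$ of level $w$, optional stopping and a change of measure give
\[
R_n(\lambda)\le(1+\eta)\E_\PP\sigma+\E_\PP[\Lambda_\sigma;\sigma<n]\le(1+\eta)\E_\PP\sigma+\lambda w .
\]
Let $\eta\to0$ and $n\to\infty$, and optimize over $\lambda$.

\emph{Step 2: one observation.} We claim that for each $w\in[0,w_c]$ there is a measurable $f_w:\sX\to[0,1]$ with
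\begin{equation}\label{eq:onestep}
\sup_{q\in\sQ}\E_qf_w\le w,\qquad 1+\sup_{p\in\sP}\E_pW(f_w)\le W(w).
\end{equation}
If $W(w)=\infty$, take $f_w=0$. Otherwise let $\mathcal K=\{f\in L^2(\nu):0\le f\le1\}$, a weakly compact convex set, and put
\[
\Psi(f;p,\lambda q)=1+\E_pW_n(f)+\lambda(\E_qf-w).
\]
This is affine in $(p,\lambda q)$, which ranges over a convex set. On $\mathcal K$ it is convex in $f$ and, by dominated convergence, norm-continuous. It is therefore weakly lower semicontinuous. Fan's minimax theorem \cite{Fan} states that $\min\sup=\sup\min$ for a real function that is convex and lower semicontinuous in a variable ranging over a compact convex set, and concave in the other variable.

We have $\min_{y\in[0,1]}[W_n(y)+xy]=R_n(x)$, attained at the right derivative of $R_n$ at $x$. Minimizing pointwise, with $f=0$ where $p=0$, gives $\min_f\Psi=1+\E_pR_n(\lambda q/p)-\lambda w$. By \eqref{eq:W},
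\[
\min_f\sup_{p,\lambda,q}\Psi=\sup_\lambda[TR_n(\lambda)-\lambda w]\le W(w).
\]
So the set of $f\in\mathcal K$ that satisfy \eqref{eq:onestep} with $W_n(f)$ in place of $W(f)$ is nonempty. These sets are weakly compact and decrease with $n$. Any common point satisfies \eqref{eq:onestep}, by monotone convergence.

\emph{Step 3: the rule.} Fix $\eta\in(0,1)$. Since $W$ is continuous on $(0,1]$, there is a Borel rounding map $y\mapsto\hat y\in[0,y]$ with countable range and $W(\hat y)\le W(y)+\eta$. The rule keeps a state $y$, initially $w$, and repeats two operations.
\begin{enumerate}
\item If $y>w_c$, then with probability $(y-w_c)/(1-w_c)$ it stops and sets $y=1$. Otherwise it sets $y=w_c$.
\item If it has not stopped, it takes an observation $X$ and replaces $y$ by $f_{\hat y}(X)$.
\end{enumerate}
The first operation preserves the means of $y$ and of $W(y)$, by \eqref{eq:W}. Under every $\QQ$ the state is therefore a nonnegative supermartingale, so the rule has level $w$. Under every $\PP$, each observation lowers the conditional mean of $W(y)\ge0$ by at least $1-\eta$. Hence $\E_\PP\sigma\le W(w)/(1-\eta)$, and $V=W$.

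For a deterministic rule, start at $y=w_cw$, use only the second operation, and stop once $y>w_c$. If $w_c>0$, the maximal inequality for supermartingales gives level $w$. The expected time is at most $W(w_cw)/(1-\eta)$, and $W(w_cw)\le W(w)+K\log(1/w_c)$. If $w_c=0$, the state stays at $0$ almost surely under every $\QQ$, and the expected time under $\PP$ is at most $\lambda_c/(1-\eta)$.
\end{proof}

A sequence $(\mu_j)_{j\in\mathbb Z}$ in $\sM$ defines a \emph{walk} $S_{t+1}=S_t-\ell_{t+1}$, where $e^{-\ell_{t+1}}$ has conditional law $\mu_j$ when $S_t\in[j,j+1)$. The state $-\infty$ is absorbing. Let $n_j$ be the expected number of visits to $[j,j+1)$.

\begin{lemma}\label{lem:visits}
If $S_0=s$, then $\E e^{S_t/2}\le\theta^te^{s/2}$, $S_t\to-\infty$ almost surely, and
\[
n_j\le\frac{e^{1/2}}{1-\theta}\min\{1,e^{(s-j)/2}\}.
\]
\end{lemma}
\begin{proof}
The first bound follows from $\E_\mu\sqrt r\le\theta$. Summing over $t$ gives $S_t\to-\infty$ and $n_j\le e^{(s-j)/2}/(1-\theta)$. Applying this from the first visit to $[j,j+1)$ gives the other bound on $n_j$.
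\end{proof}

Fix an integer $a\ge1\vee\log\lambda_c$ with $d(a)>0$, and define
\[
U(s)=\int_0^{s^+}\frac{dy}{d(y\vee a)} .
\]
If $D<\infty$, then $\frac1d=\frac1D+\frac\delta{D^2}+\frac{\delta^2}{D^2d}$. So for a constant $c_U$ and all $L\ge a$,
\begin{equation}\label{eq:U}
U(L)=\frac LD+\frac1{D^2}\int_0^L\delta+c_U+\int_a^L\frac{\delta^2}{D^2d}.
\end{equation}
Call $(\mu_j)$ \emph{greedy} if $\E_{\mu_j}[\ell\wedge(j+1)]=d(j+1)$ for all $j\ge a$. Such a sequence exists by Lemma~\ref{lem:M}. The next lemma is the main estimate. It says that $U$ falls by at least one per step on average, and that a greedy adversary makes it fall by little more.

\begin{lemma}\label{lem:drift}
For all $s\ge a$ and $\mu\in\sM$ we have $\E_\mu[U(s)-U(s-\ell)]\ge1$. Suppose $D<\infty$, and for $j\ge a$ put
\[
\rho_j=\sup_{s\in[j,j+1)}\E_{\mu_j}[U(s)-U(s-\ell)]-1 .
\]
If $(\mu_j)$ is greedy, then $\rho_j\le C$ and $\sum_{j=a}^m\rho_j\le C(1+\int_0^m\delta^2)$. If $\mu_j=\mu^*$ for all $j$ and $\int_0^\infty\delta<\infty$, then $\sum_j\rho_j<\infty$.
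\end{lemma}
\begin{proof}
Let $k$ be the right derivative of $d$. It is nonnegative and nonincreasing, and $0\le-U''\le k/d(a)^2$ almost everywhere on $(0,\infty)$. With $z=(s-\ell)^+$ we have $s-z=\ell\wedge s$, and Taylor's formula gives
\begin{equation}\label{eq:taylor}
U(s)-U(s-\ell)=\frac{\ell\wedge s}{d(s)}+\int_0^s|U''(y)|(y-z)^+dy+\int_s^\infty|U''(y)|(z-y)^+dy .
\end{equation}
Since $\E_\mu[\ell\wedge s]\ge d(s)$, the first claim follows.

Now let $D<\infty$, so that $\int_x^\infty k=\delta(x)$. Put $\xi=\E_\mu[\ell\wedge s]-d(s)\ge0$. For $0\le y\le s$ we have $(y-z)^+=\ell\wedge s-\ell\wedge(s-y)$. Because $\mu\in\sM$, this gives
\[
\E_\mu(y-z)^+\le\xi+d(s)-d(s-y)=\xi+\int_{s-y}^sk(x)\,dx .
\]
For $y\ge s$ we have $\E_\mu(z-y)^+\le e^{s-y}\E_\mu r\le e^{s-y}$. Substituting in \eqref{eq:taylor},
\[
\E_\mu[U(s)-U(s-\ell)]-1\le C\big(\xi+k(s)+J(s)\big),\qquad J(s)=\iint_{x\vee y\le s<x+y}k(x)k(y)\,dx\,dy,
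\]
where $x,y\ge0$ in the integral.

We sum the three terms over unit intervals. For $s\in[j,j+1)$, we have $\xi\le d(j+1)-d(j)$ in the greedy case and $\xi\le\delta(j)$ when $\mu=\mu^*$. Also $k(s)\le d(j)-d(j-1)$. These bounds are summable under the respective hypotheses.

Finally, $J\le\delta(0)^2$. A point $(x,y)$ contributes to $J(s)$ for some $s\in[j,j+1)$ only if $x\vee y-1<j<x+y$. At most $(x\wedge y)+2$ integers $j$ satisfy this. Using $x\wedge y=\int_0^\infty\mathbf 1\{t<x\}\mathbf 1\{t<y\}\,dt$, we obtain
\[
\sum_{j=a}^m\sup_{[j,j+1)}J\le\iint_{[0,m+1]^2}\big((x\wedge y)+2\big)k(x)k(y)\,dx\,dy\le\int_0^{m+1}\delta^2+2\delta(0)^2 .
\]
Both claims follow, since $\delta$ is bounded.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
Write $V_1$ for the analogue of $V$ with $\sP$ and $\sQ$ exchanged.

\subsection{Proof of achievability}
Take a nearly optimal rule $\sigma_0$ for $V(\beta)$ and a nearly optimal rule $\sigma_1$ for $V_1(\alpha)$. Run both on the same observations. Stop at $\sigma_0\wedge\sigma_1$, and decide $Z=0$ if and only if $\sigma_0\le\sigma_1$. The decision $Z=i$ requires $\sigma_i<\infty$, so this is an $(\alpha,\beta)$-test. For any $\eta>0$ we can thus achieve
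\begin{equation}\label{eq:ach}
N_0(\phi)\le V(\beta)+\eta\quad\text{and}\quad N_1(\phi)\le V_1(\alpha)+\eta
\end{equation}
with one test. By \eqref{eq:dual}, a deterministic test achieves the same with $C$ in place of $\eta$.

Next, $R_n(e^s)\le U(s)+e^a$ for all $s\in[-\infty,\infty)$, by induction on $n$. For $s\le a$ use $R_{n+1}(e^s)\le e^s$. For $s\ge a$ use $R_{n+1}\le TR_n$ and the first claim of Lemma~\ref{lem:drift}. Hence
\begin{equation}\label{eq:upper}
u(L)\le U(L)+e^a .
\end{equation}

\subsection{Proof of converse}
Let $\phi$ be an $(\alpha,\beta)$-test with $\alpha,\beta\in(0,1/2]$. Form a rule as follows. Run $\phi$ and stop if $Z=0$. If $Z=1$, apply a nearly optimal rule of level $\alpha\beta$ to the subsequent observations. Given the past, those observations again come from an admissible strategy. The combined rule therefore has level $(1+\alpha)\beta$, and
\begin{equation}\label{eq:restart}
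V((1+\alpha)\beta)\le N_0(\phi)+\alpha V(\alpha\beta).
\end{equation}
By \eqref{eq:lip} and $V(1)=0$,
\begin{equation}\label{eq:conv}
N_0(\phi)\ge V(\beta)-K\alpha\log\frac e{\alpha\beta}.
\end{equation}
With \eqref{eq:ach}, this shows $N_0^*(\alpha,\beta)=V(e^{-L})+o(1)$ in the regime of the theorem. With the symmetric bound, it also proves the last sentence of the theorem.

To bound $u$ from below, run a greedy walk from $S_0=L\ge a$, and let $\sigma$ be the first time it is below $a$. By \eqref{eq:super} and $u\ge0$, we have $u(L)\ge\E\sigma$. By the definition of $\rho_j$,
\[
U(L)\le\E U(S_{t\wedge\sigma})+\E\sigma+\sum_{j\ge a}n_j\rho_j .
\]
Here $\E U(S_{t\wedge\sigma})\le U(a)+C\,\E e^{S_t/2}$, which tends to $U(a)$. Lemmas~\ref{lem:visits} and~\ref{lem:drift} bound the sum by
\[
C\sum_{a\le j\le L}\rho_j+C\sum_{j>L}e^{(L-j)/2}\le C\Big(1+\int_0^L\delta^2\Big).
\]
Thus
\begin{equation}\label{eq:lower}
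u(L)\ge U(L)-C\Big(1+\int_0^L\delta^2\Big).
\end{equation}
Part (a) follows from \eqref{eq:lip}, \eqref{eq:U}, \eqref{eq:upper} and \eqref{eq:lower}.

\subsection{Convergence of the remainder}
In both (b) and (c) we have $\int_0^\infty\delta^2<\infty$. So $g=u-U$ is bounded and Lipschitz on $\mathbb R$. In case (b), let $G=\mathbb R$ and use a greedy walk. In case (c), let $G=h\mathbb Z$ and use the walk with $\mu_j=\mu^*$. Then $\sum_j\rho_j<\infty$ in both cases.

Fix a coset $A$ of $G$, and let $\underline g$ be the lower limit of $g(s)$ as $s\to\infty$ in $A$. We show that $g$ converges to $\underline g$ along $A$. We use the Choquet--Deny theorem \cite[Section XI.9]{Feller}: a bounded continuous $\psi$ on $G$ with $\psi(y)=\E_{\mu^*}\psi(y-\ell)$ for all $y\in G$ is constant.

\emph{Step 1: a lower bound on a long window propagates.} Let $M\ge1$ and $b\ge M\vee a$ be integers. Start the walk at $s\in A$ with $s\ge b$, and let $\sigma$ be the first time it is below $b$. By \eqref{eq:super}, the definition of $\rho_j$ and optional stopping,
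\[
g(s)\ge\E g(S_\sigma)-C\sum_{j\ge b}\rho_j .
\]
For $0<z\le j$, both walks satisfy $\E_{\mu_j}[\ell\wedge z]\le D$. Therefore
\[
\tfrac z2\,\mu_j(\ell>z)\le\E_{\mu_j}\big[\ell\wedge z-\ell\wedge\tfrac z2\big]\le\delta(z/2).
\]
It follows from Lemma~\ref{lem:visits} that
\[
\Pr(S_\sigma<b-M)\le\sum_{j\ge b}n_j\,\mu_j(\ell>j-b+M)\le C\sum_{z\ge M}\frac{\delta(z/2)}z .
\]
The last series converges by the Cauchy--Schwarz inequality. So for each $\epsilon>0$ there is $M$ such that, for all large $b$,
\begin{equation}\label{eq:window}
\underline g\ge\inf_{A\cap[b-M,b]}g-\epsilon .
\end{equation}

\emph{Step 2: limits of shifts.} Let $\Omega$ be the set of locally uniform limits on $G$ of $g(s_n+\cdot)$, where $s_n\in A$ and $s_n\to\infty$. By the Arzel\`a--Ascoli theorem, every such sequence has a convergent subsequence. The set $\Omega$ is closed under shifts and under locally uniform limits. Its members are bounded, Lipschitz and at least $\underline g$. By \eqref{eq:window}, any constant function in $\Omega$ equals $\underline g$.

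Dominated convergence gives $\E_{\mu^*}[U(s)-U(s-\ell)]\to\E_{\mu^*}\ell/D=1$. Passing to the limit in \eqref{eq:super}, we find that every $\varphi\in\Omega$ satisfies
\[
H(y):=\varphi(y)-\E_{\mu^*}\varphi(y-\ell)\ge0\qquad(y\in G).
\]

\emph{Step 3: every limit is constant.} Let $m$ be Lebesgue measure in case (b), and $h$ times counting measure on $G$ in case (c). Put $\Phi(y)=\E_{\mu^*}\int_{(y-\ell,y]}\varphi\,dm$, where the integral is oriented. This function is bounded, and Fubini's theorem gives
\[
\int_{(x,y]}H\,dm=\Phi(y)-\Phi(x)\qquad(x<y\text{ in }G).
\]
So $H$ is integrable. Being Lipschitz, it tends to $0$ at $\pm\infty$.

Any limit of shifts of $\varphi$ towards $\pm\infty$ is therefore constant, by the Choquet--Deny theorem. It lies in $\Omega$, so it equals $\underline g$. Hence $\varphi(y)\to\underline g$ and $\Phi(y)\to D\underline g$ at both ends. This forces $H=0$, so $\varphi$ itself is constant and equal to $\underline g$. Thus $g$ converges along $A$.

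\emph{Step 4: from $u$ to $V$.} Since $g$ is Lipschitz, we now have $g(s)-g_\infty(s)\to0$, where $g_\infty$ is constant in case (b), and continuous and $h$-periodic in case (c). By \eqref{eq:dual},
\[
V(e^{-L})-U(L)=\sup_x\big[g(L+x)+U(L+x)-U(L)-e^x\big].
\]
The difference $U(L+x)-U(L)$ is at most $x/d(a)$ for $x\ge0$, and at most $-(|x|\wedge L)/D$ for $x\le0$. For large $L$ the supremum may thus be taken over a fixed compact interval, on which this difference tends uniformly to $x/D$. Therefore
\[
V(e^{-L})-U(L)=\max_x\big[g_\infty(L+x)+x/D-e^x\big]+o(1).
\]
In case (b) the maximum is $g_\infty-(1+\log D)/D$. In case (c) it is continuous and $h$-periodic in $L$. The last integral in \eqref{eq:U} converges, so (b) and (c) follow. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:first}}
By \eqref{eq:lip}, \eqref{eq:upper} and \eqref{eq:lower}, $V(e^{-L})/L\to1/D_0$. This includes $D_0=\infty$, for which \eqref{eq:upper} suffices. Fix $x,y>0$ and take the deterministic tests above with $\alpha=e^{-xn}$ and $\beta=e^{-yn}$, followed by $\lceil\sqrt n\rceil$ idle observations. They achieve every pair with $E_0\le xD_0/y$ and $E_1\le yD_1/x$. These pairs fill the stated region.

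For the converse we may assume that $E_0,E_1>0$ and $D_0,D_1<\infty$. Then $\alpha_n,\beta_n\to0$. By \eqref{eq:conv} and its symmetric form, both errors are eventually positive, and
\[
D_0N_0(\phi_n)\ge(1-o(1))\log(1/\beta_n),\qquad D_1N_1(\phi_n)\ge(1-o(1))\log(1/\alpha_n).
\]
Multiplying gives $E_0E_1\le D_0D_1$. \hfill$\square$

\section{Deterministic Tests}\label{sec:det}
The tests in \cite{MBDP} are deterministic. The duality in \eqref{eq:dual} uses randomization, so the constant term for deterministic tests needs a separate argument.

\begin{theorem}\label{thm:det}
In the setting of \cite{MBDP}, suppose that $\ell^*=\log(p_0^*/q_0^*)$ is non-arithmetic. There is a constant $\Gamma_0^{\mathrm{det}}\ge\Gamma_0$ such that, in the regime of Theorem~\ref{thm:main}, the infimum of $N_0(\phi)$ over deterministic $(\alpha,\beta)$-tests is
\[
L/D_0+\Gamma_0^{\mathrm{det}}+o(1).
\]
If the symmetric hypotheses also hold, one family of deterministic tests attains this expansion and the symmetric one for $N_1$.
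\end{theorem}
\begin{proof}
The constructions behind \eqref{eq:ach} and \eqref{eq:restart} preserve determinism. It is therefore enough to show that $g(s):=\Vd(e^{-s})-s/D$ converges as $s\to\infty$. This function is bounded on $[0,\infty)$, by Lemma~\ref{lem:dual}, \eqref{eq:U}, \eqref{eq:upper} and \eqref{eq:lower}. Let $\bar g$ be its upper limit.

Discard the letters outside the common support. Put $c=\max_x|\ell^*(x)|$ and $m=\min_{p\in\sP,x}p(x)>0$. By \cite[Lemmas 1 and 2]{MBDP}, the second of which comes from \cite{BHLP},
\[
\E_p\ell^*\ge D\quad(p\in\sP),\qquad \E_qe^{\ell^*}\le1\quad(q\in\sQ).
\]
For $s\ge c$, take one observation $x$ and then use a nearly optimal rule of level $e^{-s+\ell^*(x)}$. The combined rule has level $e^{-s}$, so
\begin{equation}\label{eq:sub}
g(s)\le\max_{p\in\sP}\sum_xp(x)\,g(s-\ell^*(x)).
\end{equation}

Let $s>b\ge c$. Run the walk with steps $-\ell^*(X)$ from $s$, each time drawing $X$ from a maximizer in \eqref{eq:sub}. Its steps are bounded and have conditional mean at most $-D$, so it enters $[b-c,b]$ almost surely. Until then, $g$ along the walk is a bounded submartingale. Hence $\sup_{[b-c,b]}g\ge\bar g$ for every $b\ge c$.

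The function $\ell^*$ takes both signs and is non-arithmetic, so finite sums of its values are dense in $\mathbb R$ \cite[Section V.4a]{Feller}. Given $\eta>0$, choose $n$ so that for every $y\in[0,c]$ some sum of at most $n$ values lies in $[y,y+\eta]$.

Given $\epsilon>0$, let $s$ be large enough that $\Theta:=\bar g+\epsilon-g\ge0$ on $[s-(n+1)c,\infty)$. Pick $s'\in[s,s+c]$ with $\Theta(s')\le2\epsilon$. By \eqref{eq:sub}, $\Theta(y-\ell^*(x))\le\Theta(y)/m$ for every letter $x$ and every $y\ge s-nc$. So some $s''\in[s-\eta,s]$ has $\Theta(s'')\le2\epsilon m^{-n}$. Since $\Vd(e^{-s})$ is nondecreasing in $s$,
\[
g(s)\ge g(s'')-\eta/D\ge\bar g-2\epsilon m^{-n}-\eta/D .
\]
Let $s\to\infty$, then $\epsilon\to0$, then $\eta\to0$.
\end{proof}

\section{Examples on Three Letters}\label{sec:ex}
For real $\kappa\ge2$ define the closed convex sets
\[
\sQ=\{(\tfrac14,\tfrac34,0)\},\qquad \sP_\kappa=\big\{(\tfrac12+x,\ \tfrac12-x-y,\ y):\ |x|^\kappa\le y\le20^{-\kappa}\big\}.
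\]
The closest pair is the same for every $\kappa$. Indeed, finite divergence forces $y=x=0$, so $D_0=\frac12\log\frac43$.

\begin{theorem}\label{thm:ex}
In the regime of Theorem~\ref{thm:main} the following hold.
\begin{enumerate}
\item[(a)] For $\sP_\kappa$ with $\kappa>2$, $N_0^*-L/D_0\sim c_\kappa L^{(\kappa-2)/(\kappa-1)}$ with $c_\kappa>0$. For $\sP_2$ there is a constant $\gamma$ with
\[
N_0^*=\frac L{D_0}+\Big(\frac{\log3}{\log(4/3)}\Big)^2\log L+\gamma+o(1).
\]
\item[(b)] For $\sP_2$, if the adversary must use one unknown distribution throughout, then $L/D_0+O(1)$ samples suffice in expectation under $H_0$.
\item[(c)] For every $M$ there are sets on three letters, in the setting of \cite{MBDP} and with $D_0\in[\frac18,\frac16]$, such that for all large $L$ the value $N_0^*$ exceeds its value for the simple problem $p_0^*$ versus $q_0^*$ by at least $M$.
\end{enumerate}
\end{theorem}

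\subsection{Proof of parts (a) and (b)}
Put $b=\log3$. For $s\ge1$ the cap affects only the third letter, so
\[
\E_p[\ell\wedge s]=sy+F(x,y),\qquad F(x,y)=D+bx+O(x^2+y),
\]
with $F$ smooth. For large $s$ this is increasing in $y$, so the minimum has $y=|x|^\kappa$. Comparison with $x=0$ shows that the minimizer satisfies $|x|=O(s^{-1/(\kappa-1)})$. Maximizing $b|x|-s|x|^\kappa$ then gives
\[
\delta(s)=\frac{\kappa-1}\kappa\,b\Big(\frac b{\kappa s}\Big)^{1/(\kappa-1)}+O\big(s^{-2/(\kappa-1)}\big).
\]
For $\kappa>2$, apply Theorem~\ref{thm:main}(a). For $\kappa=2$ we have $\delta(s)=b^2/(4s)+O(s^{-2})$. The values $\log2$ and $\log\frac23$ of $\ell$ under $\mu^*$ have irrational ratio, so Theorem~\ref{thm:main}(b) applies. This proves (a).

For (b), add $\log2$ for each letter $1$ and $\log\frac23$ for each letter $2$. Stop when the sum reaches $L$ or the letter $3$ appears. Under $H_1$ the exponential of the sum is a martingale, so this rule has level $e^{-L}$. Run it in parallel with a rule for $V_1(\alpha)$, as in \eqref{eq:ach}.

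Under an i.i.d.\ law in $\sP_2$, the rule stops at time $Y\wedge\sigma$. Here $Y$ is geometric with parameter $y$, and $\sigma$ is the passage time of an independent random walk. That walk has mean step
\[
\frac{D+bx+y\log\frac32}{1-y}\ge D-b\sqrt y\ge D/2 .
\]
Put $n_0=(L+\log2)/D$. Wald's identity gives $\E\sigma\le n:=n_0(1+2b\sqrt y/D)\le2n_0$. If $y=0$ or $y\ge1/n_0$, then $\E[Y\wedge\sigma]\le n_0$. Otherwise $ny\le2$, and Jensen's inequality and Taylor's formula give
\[
\E[Y\wedge\sigma]\le\frac{1-(1-y)^n}y\le n-c\,n_0^2y= n_0+\frac{2b}D\,n_0\sqrt y-c\,(n_0\sqrt y)^2,
\]
with an absolute constant $c>0$. The right side is at most $n_0+b^2/(cD^2)$. \hfill$\square$

\subsection{Proof of part (c)}
Fix $\zeta\in(0,1)$, and let $\epsilon>0$ be small. Put
\[
q=\Big(\frac{1-\epsilon^2}4,\frac{3(1-\epsilon^2)}4,\epsilon^2\Big),\qquad p^*=\Big(\frac{1-\epsilon}2,\frac{1-\epsilon}2,\epsilon\Big),\qquad p'=(1-\zeta)q+\zeta(0,0,1).
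\]
Let $\sQ=\{q\}$ and let $\sP$ be the segment from $p^*$ to $p'$. Write $\ell^*=\log(p^*/q)$. For small $\epsilon$,
\[
D(p^*\|q)\in[\tfrac18,\tfrac16],\qquad \E_{p^*}(\ell^{*+})^2\le1,\qquad \sum_x\sqrt{p^*(x)q(x)}\le0.97,
\]
and $\E_{p'}\ell^*\ge\zeta\log(1/\epsilon)-\log3>D(p^*\|q)$. Hence $D(p\|q)\ge\E_p\ell^*\ge D(p^*\|q)$ for all $p\in\sP$. So $(p^*,q)$ is a closest pair.

Lorden's inequality \cite{Lorden70} bounds the expected overshoot of a random walk with steps $\ell^*$ by $\E(\ell^{*+})^2/\E\ell^*$. With Wald's identity, it shows that the simple problem needs at most $L/D+64$ samples.

For the adversarial problem, $R(\lambda_cr)\ge\lambda_c(r\wedge1)$. Using the pair $(p',q)$ in $TR$ gives $\lambda_c\ge1+(1-\zeta)\lambda_c$, that is, $\lambda_c\ge1/\zeta$. Run the walk of the pair $(p^*,q)$ from $L$ until the first time $\sigma$ that it is below $\log\lambda_c$. By \eqref{eq:super} and Wald's identity,
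\[
u(L)\ge\frac{L-\log\lambda_c}D+\E u(S_\sigma).
\]
The last step can be the letter $3$ only if it starts within $\log(1/\epsilon)$ of $\log\lambda_c$. Apply Lemma~\ref{lem:visits} to the pair $(p^*,q)$, whose affinity is at most $0.97$. It bounds the probability of this event by an absolute constant times $\epsilon(2+\log(1/\epsilon))$, which is below $\frac12$ for small $\epsilon$. On the complementary event $S_\sigma\ge\log(\lambda_c/2)$, so $u(S_\sigma)\ge\lambda_c/2$. By \eqref{eq:lip},
\[
V(e^{-L})\ge L/D+\lambda_c/4-8\log\lambda_c-1 .
\]
Since $\lambda_c\ge1/\zeta$ and $N_0^*=V(e^{-L})+o(1)$, a small enough $\zeta$ proves the claim. \hfill$\square$

\section{Discussion}
When the second-order term is unbounded, it is governed by the capped divergence. At distance $s$ from the stopping threshold, evidence beyond $s$ is of no use to the detector, and the adversary chooses its distribution accordingly. When the term is bounded, its limit is given by the recursion \eqref{eq:bellman}, for which we have no closed form in general. We do not know whether $\Gamma_0^{\mathrm{det}}$ can exceed $\Gamma_0$. Undominated sets, and the second-order term under the probability constraint on the stopping time studied in \cite{MBDP}, are not treated here.

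\end{document}
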